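# How Wide Can the Windows Be? Exact Algorithms for Job Interval Selection and Throughput Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In throughput maximization, $n$ jobs with time windows in $[0,T]$ compete for one machine, and preemption is forbidden. Chuzhoy, Ostrovsky and Rabani solved the problem exactly in time $n^{\mathrm{poly}(k)}T^4$ when each window is at most $k$ times as long as its job. We ask how large $k$ can be before polynomial time solvability is lost.

For times written in unary, the answer is $\Theta(\log n)$ under the Exponential Time Hypothesis. We give a deterministic algorithm for arbitrary weights that runs in time $2^{O(k)}n^{O(1)}T^3$, and the hypothesis excludes $2^{o(k)}(nT)^{O(1)}$. For unit weights we make the dependence on $T$ linear, and this exponent is optimal under the Strong Exponential Time Hypothesis.

For unit weights and times written in binary, the answer is exactly 2, unless P = NP. With binary times and arbitrary weights, we still obtain a $1-\epsilon$ fraction of the optimum in time $2^{O(k+\epsilon^{-1}\log\epsilon^{-1})}n^{O(1)}$.

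Under the same condition on the windows, the weighted exact algorithm extends to job interval selection, to a fixed number of unrelated machines, and to resource allocation with heights bounded away from zero.

*Key words:* scheduling; throughput; fixed-parameter algorithms; representative families; approximation schemes

## 1. Introduction

**Problem statement and motivation.** An instance of weighted throughput maximization, $1|r_j|\sum w_j\overline U_j$, consists of jobs $1,\dots,n$. Job $j$ has a weight $w_j\ge0$, a processing time $p_j>0$, and a *window* $[r_j,d_j]\subseteq[0,T]$ of length $\lambda_j=d_j-r_j\ge p_j$. A schedule gives some of the jobs disjoint intervals, each of the job's length and inside its window. We seek a schedule of maximum weight.

In the job interval selection problem (JISP), the permitted intervals of each job are listed explicitly. We allow each interval its own weight, and we write $N$ for the total number of intervals. The window of a job is then the smallest interval that contains all of its intervals.

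An instance has *relative window size* at most $k$ if every permitted interval of every job $j$ has length at least $\lambda_j/k$. This is the situation when each customer tolerates a delay proportional to the size of the request.

Chuzhoy, Ostrovsky and Rabani [11, Section 3] gave a pseudo-polynomial algorithm for $1|r_j|\sum w_j\overline U_j$ when $k$ is constant. For unrestricted $k$ the problem is strongly NP-hard [13]. The running time in [11] has $k$ in the exponent of $n$, so it stops being polynomial as soon as $k$ grows. We determine where the problem itself becomes hard.

**Our results.** For one machine and relative window size at most $k$, we prove the following bounds. The three algorithms are deterministic. ETH and SETH denote the Exponential Time Hypothesis and its strong form.

| Task | Running time | Lower bound, already for unit weights |
|---|---|---|
| Exact, arbitrary weights | $2^{O(k)}n^{O(1)}T^3$ | no $2^{o(k)}(nT)^{O(1)}$, under ETH |
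| Exact, unit weights | $2^{O(k)}n^{O(1)}T$ | no $n^{O(1)}T^{1-\epsilon}$ for a constant $k=k(\epsilon)$, under SETH |
| $1-\epsilon$ of the optimum, arbitrary weights, binary times | $2^{O(k+\epsilon^{-1}\log\epsilon^{-1})}n^{O(1)}$ | no $2^{o(1/\epsilon)}\mathrm{poly}$ for any fixed $k>2$, under ETH |

Thus the problem is solvable in pseudo-polynomial time for $k=O(\log n)$, and under ETH this fails for every bound $k=\omega(\log n)$. With unit weights and binary times, the problem is in P for $k\le2$ and NP-hard for every fixed $k>2$.

The first algorithm uses little about the machine environment. It solves weighted JISP in time $2^{O(k)}N^{O(1)}$, even with sequence-dependent setup times. It takes time $2^{O(km)}N^{O(m)}$ on $m$ unrelated machines, provided a job has the same window on all machines. The same bound holds for resource allocation with heights at least $1/m$. For $k=O(\log n)$ we also get a randomized polynomial time approximation scheme on any number of identical machines.

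We do not know the best exponent of $T$ for arbitrary weights, nor whether the factor $\log\epsilon^{-1}$ is needed.

**Previous work.** The dynamic program of [11] runs in time $n^{O(k^2)}T^4$, and a remark there lowers $k^2$ to $k\log k$. Van Bevern, Niedermeier and Suchý [8], who call $k$ the looseness, decide whether all jobs fit on $m$ identical machines in time $\lambda^{O(km)}n+O(n\log n)$, where $\lambda=\max_j\lambda_j$. These are the closest results we know. In both, the degree of the polynomial grows with $k$. It is also shown in [8] that for every $k>1$ feasibility is weakly NP-hard on two machines, and strongly W[1]-hard with parameter $m$. So $m$, unlike $k$, is not expected to leave the exponent.

Berman and DasGupta [6] obtained approximation ratios below 2 for bounded $k$, tending to 2 as $k$ grows. Beniaminy, Nutov and Ovadia [5] proved that the weighted problem is weakly NP-hard even for $k$ close to 1. They gave a polynomial algorithm for bounded weights and $k<2$. Our hardness result for $k>2$ needs neither weights nor a second machine.

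JISP is known to be fixed-parameter tractable in the number of scheduled jobs, and in the largest number of windows through one point [7, 14]. Neither quantity is bounded in terms of $k$. Section 4 contains fully schedulable instances with $k<3$ in which all windows share a point.

For unrestricted windows and unit weights, [11] gives an $(e/(e-1)+\epsilon)$-approximation for JISP. For throughput maximization this has been improved in a series of papers [15, 3, 19, 10], most recently to $12/11+\epsilon$. With weights, ratio $2+\epsilon$ is achieved in [4, 6].

**Our methods.** A dynamic program that cuts the time line must ensure that no job is used on both sides of a cut. In [11] the cut is made at the longest scheduled job, and the table records the shorter jobs that wait while it runs. There can be $\Omega(k\log k)$ of these, since jobs that are released together and finish at their deadlines need only grow by a factor $k/(k-1)$ each. Even one bit per waiting job is therefore too much.

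We cut elsewhere. The windows of the scheduled jobs have total length at most $k$ times their total processing time. Hence every segment of length $\ell$ contains a point that lies in only $O(k)$ of those windows shorter than $\ell$. Longer windows cannot be avoided, and there may be $\Theta(k)$ of them at each scale $2^i\ell$. However, a job of scale $2^i\ell$ that runs inside the segment uses about a $2^i/k$ fraction of it. We encode a partial schedule as a polynomial in which the variables of scale $2^i\ell$ have degree $2^i$. These polynomials span a space of dimension $2^{O(k)}n^{O(1)}$, and it suffices to store a basis.

Storing a basis is the known method of representative families. It goes back to Lovász [17] and Monien [18], and weighted algorithmic versions appear in [9, 12]. The dimension bound for a ground set divided into classes is due to Alon [2]. We prove the version we need. Our contribution is the choice of cuts and the grading by scale.

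The approximation scheme breaks a schedule into short runs and replaces each run by one from a small precomputed list. This creates some conflicts between runs, but their total weight is small. The lower bounds adapt the separator jobs and the paired partition items of classical reductions [13].

All times are integers, and jobs run on half-open intervals. Running times count arithmetic operations on numbers of polynomial length. In Sections 2 and 3 we round $k$ up to an integer.

## 2. An Exact Algorithm for Relative Window Size $k$

To treat the different machine environments together, we describe schedules as paths.

DEFINITION 2.1 *A* schedule graph *is a directed acyclic multigraph $(V,E)$ with a source, a sink, and weights on the arcs. Each vertex has an integer time in $[0,T]$, and times do not decrease along arcs. The time of an arc is the time of its tail.*

*An arc of time $t$ either is idle, or carries a job $j$ and an interval $[t,t+p)\subseteq[r_j,d_j]$ with $p\ge\lambda_j/k$. A path is* proper *if it carries no job twice. We require that a proper source–sink path exists, and that the intervals on any proper path cover each point at most $m$ times.*

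For JISP, the vertices are $0$, $T$ and the endpoints of the intervals. Each interval is an arc, consecutive vertices are joined by idle arcs of weight zero, and $m=1$. The proper source–sink paths are exactly the schedules.

We may assume $m\le n$, and we put $K=km$. The *score* of a proper path is the pair consisting of its weight and $\sum_j2^j$, where the sum is over the jobs it carries. Scores are compared lexicographically. They add under concatenation, and paths of equal score carry the same jobs. For the analysis, fix a proper source–sink path $P^*$ of maximum score.

LEMMA 2.1 *The jobs on $P^*$ whose windows lie in a given interval of length $L$ have total window length at most $KL$.*

PROOF. They run inside that interval, at most $m$ at a time. So their intervals have total length at most $mL$, and their windows are at most $k$ times longer. □

**Segments:** The *events* are $0$, $T+1$, and all release dates and deadlines. A *segment* is an interval $I=[a,b)$ where $a<b$ are events. It is *elementary* if no event lies strictly between $a$ and $b$. An *$I$-path* is a path, possibly without arcs, all of whose arcs have times in $I$.

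Let $\ell=b-a$. With respect to $I$, job $j$ is

- *inner* if $[r_j,d_j]\subsetneq[a,b]$,
- *remote* if $d_j\le a$ or $r_j\ge b$,
- *shared* otherwise.

An arc with time in $I$ cannot carry a remote job, and an arc with time outside $I$ cannot carry an inner job. So only shared jobs can appear on arcs of both kinds. An elementary segment has no inner jobs.

A shared job has *level* 0 if $\lambda_j<\ell$. It has level $i\ge1$ if $2^{i-1}\ell\le\lambda_j<2^i\ell$. We say that $j$ *straddles* a point $c$ if $r_j<c<d_j$. Every shared job of level 0 straddles $a$ or $b$.

An event is *quiet at scale $\ell$* if it is straddled by at most $3K$ jobs on $P^*$ with $\lambda_j<\ell$. A segment $[a,b)$ is *quiet* if both of its ends are quiet at scale $b-a$. The segment $[0,T+1)$ is quiet, because no job straddles its ends.

LEMMA 2.2 *If $[a,b)$ is quiet and not elementary, then there is an event $c$ with $a<c<b$ such that $[a,c)$ and $[c,b)$ are quiet.*

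PROOF. Let $\ell=b-a$. Consider the jobs on $P^*$ whose windows meet $[a,b]$ and are shorter than $\ell$. Their windows lie in $[a-\ell,b+\ell]$, so by Lemma 2.1 they have total length at most $3K\ell$. Hence some real point $t\in(a,b)$ that is not an event lies in at most $3K$ of these windows.

Of the two consecutive events that enclose $t$, at least one lies strictly between $a$ and $b$. Call it $c$. The window of a job that straddles $c$ contains the events on both sides of $c$, and therefore contains $t$. So $c$ is quiet at scale $\ell$. The events $a,c,b$ are then quiet at every smaller scale as well. □

LEMMA 2.3 *If $I$ is quiet, then $P^*$ carries at most $6K$ shared jobs of each level.*

PROOF. For level 0 this follows from quietness of the two ends. The windows of level $i\ge1$ lie in $[a-2^i\ell,\,b+2^i\ell]$, which has length at most $3\cdot2^i\ell$. Each of them has length at least $2^{i-1}\ell$. Apply Lemma 2.1. □

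**Pruning:** Let a set $J$ of jobs be divided into classes, and let $q$ be a positive integer. We work modulo a prime between $n+1$ and $2n$. For each class $i$ take variables $z_{i,0},\dots,z_{i,q}$. Let $i(j)$ be the class of job $j$. The *signature* of $A\subseteq J$ is the polynomial
$$f_A=\prod_{j\in A}\ \sum_{r=0}^{q}j^{\,r}z_{i(j),r}.$$

Suppose we have a list of objects, each with a subset of $J$ and a score from a totally ordered set. To *prune* the list, scan it from the best score to the worst. Keep an object if the signature of its set is linearly independent of the signatures already kept.

LEMMA 2.4 *Let $B\subseteq J$ have at most $q$ jobs in each class. If the set of some object is disjoint from $B$, then so is the set of some kept object whose score is at least as good.*

PROOF. Let $B_i$ be the part of $B$ in class $i$. Substitute for $z_{i,r}$ the coefficient of $x^r$ in $\prod_{b\in B_i}(x-b)$. Then $f_A$ takes the value $\prod_{j\in A}\prod_{b\in B_{i(j)}}(j-b)$, which is nonzero exactly when $A\cap B=\emptyset$. The signature of the given object is a linear combination of signatures of kept objects that are at least as good. One of these must be nonzero under the substitution. □

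The conclusion of Lemma 2.4 survives repeated pruning, so we insert objects one at a time and prune after each insertion. Suppose all signatures use monomials from a set of size $\Delta$ that is closed under taking divisors. Then at most $\Delta$ objects are kept, and an insertion takes time polynomial in $\Delta$, $q$ and $n$.

For a segment $I$ we apply this with $J$ the set of shared jobs, the levels as classes, and $q=6K$. The objects are proper $I$-paths, each with the set of shared jobs it carries. Call a proper $I$-path *light* if it carries at most $6K$ shared jobs of level 0.

LEMMA 2.5 *For each segment $I$, the signatures of all light $I$-paths use monomials from one set of size $\Delta=2^{O(K)}n^{O(m)}$ that is closed under taking divisors.*

PROOF. Give $z_{i,r}$ the cost $2^i$. The cost of a monomial is the sum of the costs of its variables, counted with multiplicity.

Consider a light $I$-path. Those of its intervals that are not contained in $[a,b)$ all contain $b$, so there are at most $m$ of them. The other intervals have total length at most $m\ell$, so their jobs satisfy $\sum\lambda_j\le K\ell$. Among these jobs, the shared ones of positive level therefore satisfy $\sum2^{i(j)}\le2K$. Those of level 0 add at most $6K$ to this sum. Thus every monomial of the signature is a product of at most $m$ arbitrary variables and a monomial of cost at most $8K$. The set of such products is closed under taking divisors.

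The number of monomials of cost at most $8K$ is at most
$$2^{8K}\sum_{\text{monomials }\mu}2^{-\mathrm{cost}(\mu)}\ \le\ 2^{8K}\prod_{i\ge0}\bigl(1-2^{-2^i}\bigr)^{-(q+1)}\ \le\ 2^{8K}3^{6K+1}.$$
The last step uses $\prod_{i\ge0}(1-2^{-2^i})\ge\frac12\cdot\frac34\cdot(1-\frac1{15})>\frac13$.

At most $n$ levels occur. So the arbitrary variables can be chosen in at most $(n(q+1)+1)^m\le(8kmn)^m=2^{O(K)}n^{O(m)}$ ways. □

**The dynamic program:** For every segment $I=[a,b)$ and all vertices $u,v$, we compute a list $D(I,u,v)$ of at most $\Delta$ light $I$-paths from $u$ to $v$. Segments are processed in order of increasing length. The candidates for an entry are as follows.

(i) If $I$ is elementary, fix $u$ and process the vertices $v$ in topological order. For $v=u$ the candidate is the path without arcs. Otherwise, for each arc $(x,v)$ with time in $I$, take the paths of $D(I,u,x)$ extended by this arc.

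(ii) If $I$ is not elementary, then for each event $c$ with $a<c<b$ and each vertex $x$, take all concatenations of a path in $D([a,c),u,x)$ with a path in $D([c,b),x,v)$.

We discard the candidates that are not proper or not light, and prune the rest. A path is stored as its score together with pointers to its two parts. The output is the best path in $D([0,T+1),\text{source},\text{sink})$.

We turn to the analysis. For an event $a$, let $v_a$ be the first vertex of $P^*$ whose time is at least $a$, or the sink if there is none. For $I=[a,b)$, let $P^*_I$ be the part of $P^*$ from $v_a$ to $v_b$. It consists of exactly the arcs of $P^*$ with times in $I$.

LEMMA 2.6 *If $I=[a,b)$ is quiet, then $D(I,v_a,v_b)$ contains a path with the same score as $P^*_I$.*

PROOF. Let $R$ be $P_I^*$ or, if $I$ is elementary, any prefix of $P^*_I$. Let $v$ be the last vertex of $R$. We claim that if some proper candidate for $D(I,v_a,v)$ has the score of $R$, then so does some stored path.

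That candidate carries the same jobs as $R$, so it is light by Lemma 2.3. Let $B$ be the set of shared jobs that $P^*$ carries outside $R$. The candidate avoids $B$, and by Lemma 2.3 the set $B$ has at most $q$ jobs of each level. By Lemma 2.4, some stored path $R'$ avoids $B$ and scores at least as much as $R$.

Replace $R$ by $R'$ in $P^*$. A job that now appears twice must be shared. Indeed, if $I$ is elementary then every job on $R'$ is shared, and otherwise the job appears at times both inside and outside $I$. Such a job would belong to $B$, which $R'$ avoids. So the new path is proper. Since $P^*$ has maximum score, $R'$ and $R$ have equal scores. This proves the claim.

If $I$ is elementary, apply the claim to the prefixes of $P^*_I$ in turn. The path stored for one prefix carries the same jobs as that prefix. Extending it by the next arc of $P^*$ therefore gives a proper candidate with the score of the next prefix.

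If $I$ is not elementary, take $c$ from Lemma 2.2. By induction on the length, the table contains paths with the endpoints and scores of $P^*_{[a,c)}$ and $P^*_{[c,b)}$. They carry the same jobs as those two subpaths. Their concatenation is thus a proper candidate with the score of $P_I^*$, and the claim applies. □

THEOREM 2.1 *A proper source–sink path of maximum weight in a schedule graph can be found deterministically in time $2^{O(km)}n^{O(m)}(|V|^3+|V||E|)$.*

PROOF. Every stored path is proper. Lemma 2.6 for $[0,T+1)$ shows that the output is optimal. Rule (i) produces $O(n|V|(|E|+1)\Delta)$ candidates in total, and rule (ii) produces $O(n^3|V|^3\Delta^2)$. Each is handled in time polynomial in $\Delta$, $K$ and $n$. □

COROLLARY 2.1 *For relative window size at most $k$, weighted JISP can be solved in time $2^{O(k)}n^{O(1)}N^3$, and $1|r_j|\sum w_j\overline U_j$ can be solved in time $2^{O(k)}n^{O(1)}T^3$.*

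PROOF. Use the graph described after Definition 2.1. In the first case it has $O(N)$ vertices and arcs. In the second it has at most $T+1$ vertices and $(n+1)T$ arcs. □

**Unit Weights** When all weights are 1, we can index the table by the number of jobs and let the finishing time serve as the score.

THEOREM 2.2 *For relative window size at most $k$, the problem $1|r_j|\sum\overline U_j$ can be solved deterministically in time $2^{O(k)}n^{O(1)}T$.*

PROOF. Write a schedule as the list of its pairs (completion time, job), from the last job to the first. Of two schedules with equally many jobs, the one with the lexicographically smaller list is *better*. Let $P^*$ now be the best schedule among those with the most jobs.

Every job $j$ of $P^*$ starts at the larger of $r_j$ and the completion time of its predecessor (0 for the first job), since otherwise moving it left gives a better schedule. Lemmas 2.1–2.3 used only that $P^*$ is proper, so they remain valid.

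For a segment $I=[a,b)$, a time $s\in\{0,\dots,T\}$ and a count $y\le n$, the entry $D(I,s,y)$ holds light schedules of $y$ jobs. All these jobs start in $I$ and not before $s$. For such a schedule $P$, let $\mathrm{end}(P)$ be its last completion time, or $s$ if $P$ is empty. For $y=0$ we store the empty schedule. For $y>0$ the candidates are as follows.

(i) If $I$ is elementary, append a job $j$ to some $P\in D(I,s,y-1)$ at time $\max\{r_j,\mathrm{end}(P)\}$, provided this time is in $I$ and $j$ meets its deadline.

(ii) Otherwise, concatenate $P\in D([a,c),s,y')$ with a member of $D([c,b),\mathrm{end}(P),y-y')$, over all events $c\in(a,b)$ and all $0\le y'\le y$.

We discard and prune as before, using the new order. Lemma 2.5 bounds the size of each entry. There are $O(n^3T)$ entries with $O(n^2\Delta^2)$ candidates each, which gives the running time.

Let $I$ be quiet, and let $s$ be the completion time of the last job of $P^*$ that starts before $a$, or 0 if there is none. Let $R$ be $P^*_I$, or a prefix of it if $I$ is elementary. Suppose that $R$ is a candidate for $D(I,s,|R|)$.

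As in Lemma 2.6, some stored $R'$ is at least as good as $R$ and has no job in common with the rest of $P^*$. It starts no earlier than $s$ and ends no later than $R$, so it can replace $R$ in $P^*$. If $R'\ne R$, the result is better than $P^*$, because the pairs of all later jobs are unchanged. Hence $R$ itself is stored.

The induction of Lemma 2.6 now shows that $P^*_I\in D(I,s,|P^*_I|)$ for every quiet $I$. So it suffices to output a member of the nonempty entry $D([0,T+1),0,y)$ with the largest $y$. □

**Several Machines, Resource Allocation, and Setup Times** Let each job have one window and a list of *placements*, $N$ in all. A placement of job $j$ has a weight and an interval of length at least $\lambda_j/k$ inside the window. It may have further data, such as a machine or a height.

Certain sets of placements are declared *compatible*. We assume that compatibility can be tested in polynomial time, that it is inherited by subsets, and that a compatible set has at most $m$ members. A schedule selects at most one placement per job, so that the placements running at any one moment are compatible. Three examples are:

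- On $m$ unrelated machines, a set is compatible if its placements use different machines.
- On $m$ identical machines, every set of at most $m$ placements is compatible. Intervals that overlap at most $m$ at a time can always be distributed among $m$ machines.
- In resource allocation with heights at least $1/m$, a set is compatible if its heights sum to at most 1.

THEOREM 2.3 *In this model, a schedule of maximum weight can be found in time $2^{O(km)}N^{O(m)}$. On one machine with sequence-dependent setup times, the time is $2^{O(k)}N^{O(1)}$.*

PROOF. We may assume $n\le N$. Number the placements by starting time, $s_1\le\dots\le s_N$, and put $s_{N+1}=T$. A vertex is a pair $(i,X)$, where $X$ is a compatible set of placements that are numbered below $i$ and are running at time $s_i$. Its time is $s_i$. The source is $(1,\emptyset)$ and the sink is $(N+1,\emptyset)$.

For $i\le N$, an idle arc leads from $(i,X)$ to $(i+1,X')$, where $X'$ consists of the members of $X$ that are running at $s_{i+1}$. If $X\cup\{i\}$ is compatible, a second arc carries placement $i$ and has its weight. The head of this arc is obtained from $X\cup\{i\}$ in the same way.

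The selected placements that run at a given moment are all running when the highest-numbered of them starts. So the intervals on any path overlap at most $m$ at a time, and the proper source–sink paths are exactly the schedules. There are at most $(N+1)^{m+1}$ vertices, and Theorem 2.1 applies.

For setup times, use one vertex per placement, with its starting time. Add an arc carrying $\pi$ from placement $\pi$ to every placement that may directly follow it, and to the sink. Add idle arcs from the source to the sink and to every placement that may come first. Then apply Theorem 2.1 with $m=1$. □

## 3. An Approximation Scheme for Times in Binary

This section concerns weighted throughput maximization on $m\le n$ identical machines, with relative window size at most $k$. We compute a short explicit list of intervals that supports a nearly optimal schedule, and then apply Theorem 2.3.

Let $0<\epsilon\le1/2$ and $h=\lceil3/\epsilon\rceil$. Round all weights down to multiples of $\max_jw_j/(nh)$. Every job is feasible by itself, so this loses at most a $1/h$ fraction of the optimum. After scaling, the weights are integers of size at most $nh$. Let OPT denote the optimum for these weights.

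**The lists:** The *anchors* are $0$ and the points $r_j+ip_j$ for all jobs $j$ and all integers $0\le i<k$. Every permitted interval of a job contains an anchor.

A *run from $s$* is a sequence of at most $h$ distinct jobs that all meet their deadlines when they are executed in this order, as early as possible, starting at time $s$. Put
$$Q=2m(k+2)h^2,\qquad q=Q+h.$$

For each anchor $s$, count $y\le h$ and weight $w\le nh^2$, we compute a list $F(s,y,w)$ of runs from $s$ with $y$ jobs and total weight $w$. For $y=0$ there is only the empty run, of weight 0. For $y>0$, the candidates are the runs obtained by appending a job $j$ to a member of $F(s,y-1,w-w_j)$. We prune them with all jobs in a single class, preferring earlier completion.

The signatures have degree at most $h$ in $q+1$ variables. Hence each list has at most $\binom{q+h+1}{h}=(kmh)^{O(h)}$ members.

LEMMA 3.1 *Let $R$ be a run from an anchor $s$ with $y$ jobs and weight $w$. Let $B$ be a set of at most $q-y$ jobs, none of them in $R$. Then some run in $F(s,y,w)$ avoids $B$ and ends no later than $R$.*

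PROOF. We use induction on $y$, the case $y=0$ being trivial. Let $j$ be the last job of $R$. Apply the hypothesis to $R$ without $j$ and to $B\cup\{j\}$. Appending $j$ to the resulting run gives a candidate that avoids $B$ and ends no later than $R$. Now apply Lemma 2.4. □

The *reduced instance* permits each job only the intervals that it occupies in stored runs. It has $N=n^2(kmh)^{O(h)}$ intervals, and it is constructed in time $n^{O(1)}(kmh)^{O(h)}$.

LEMMA 3.2 *The reduced instance has a schedule of weight at least $(1-2/h)\,\mathrm{OPT}$.*

PROOF. Take an optimal schedule. On each machine, number the jobs in time order and delete the lightest residue class modulo $h$. This loses at most $\mathrm{OPT}/h$. Cut the machine's time line at one anchor inside each deleted job. We obtain *slots*, each of which begins at an anchor and contains fewer than $h$ jobs.

Say that job $j$ is *near* a slot $S$ if its window meets $S$ in positive length and $|S|\ge\lambda_j/k$. A job that can run inside $S$ is near $S$. On one machine, at most $k$ slots of length at least $\lambda_j/k$ lie inside the window of $j$, and at most two further slots overlap it in positive length. So each job is near at most $m(k+2)$ slots.

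Process the slots one at a time, keeping the schedule feasible. When we reach $S$, let $C_S$ be the set of jobs that are near $S$ and are currently scheduled in other slots. Let $B$ consist of the $Q$ heaviest jobs of $C_S$, or of all of $C_S$ if it has fewer.

By Lemma 3.1 we can replace the current content of $S$ by a stored run of the same weight that fits in $S$ and avoids $B$. We then delete the jobs of this run from the other slots. At most $h$ jobs are deleted. Each belongs to $C_S\setminus B$, and so weighs at most $w(C_S)/Q$.

At the end, every scheduled job uses an interval of the reduced instance. Each replacement run weighs no more than the original content of its slot. Hence the jobs that are scheduled at some stage of the process have total weight at most $2\,\mathrm{OPT}$. Each of them belongs to at most $m(k+2)$ of the sets $C_S$. The weight deleted during the process is therefore at most
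$$\frac hQ\sum_Sw(C_S)\le\frac hQ\cdot 2m(k+2)\,\mathrm{OPT}=\frac{\mathrm{OPT}}h.\qquad\square$$

THEOREM 3.1 *For relative window size at most $k$ on $m$ identical machines, a schedule with at least $1-\epsilon$ times the optimal weight can be found deterministically in time $\bigl(2^k(m/\epsilon)^{1/\epsilon}n\bigr)^{O(m)}$. For $m=1$ this is $2^{O(k+\epsilon^{-1}\log\epsilon^{-1})}n^{O(1)}$.*

PROOF. Solve the reduced instance by Theorem 2.3. Including the rounding of the weights, the loss is at most a fraction $3/h\le\epsilon$. The running time follows from $k^h\le e^kh^h$. □

When $m$ is large, independent rounding is nearly lossless, as shown by Im, Li and Moseley [15]. We repeat the short argument for the reduced instance.

COROLLARY 3.1 *For relative window size $O(\log n)$, weighted throughput maximization has a randomized polynomial time approximation scheme, with a guarantee in expectation, on any number of identical machines.*

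PROOF. If $m<\epsilon^{-3}$, use Theorem 3.1. Otherwise, note that the reduced instance still has polynomial size for fixed $\epsilon$. Solve the linear program that assigns values $x_\pi\ge0$ to its intervals and maximizes the weight, subject to a total of at most 1 for each job and at most $m$ at each point.

Each job independently picks at most one of its intervals, choosing $\pi$ with probability $(1-\epsilon)x_\pi$. Keep a picked interval if its left endpoint lies in fewer than $m$ intervals picked by other jobs. At most $m$ kept intervals contain any point, as one sees by considering the one among them that starts last.

For a given picked interval, the number of competing intervals has mean at most $(1-\epsilon)m$ and variance at most $m$. By Chebyshev's inequality, the interval is rejected with probability at most $1/(\epsilon^2m)\le\epsilon$. The expected weight is thus at least $(1-\epsilon)^3$ times the optimum. □

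## 4. Lower Bounds

All instances in this section have one machine and unit weights. The reductions ask only whether every job can be scheduled. We use three known facts.

(F1) Under ETH there is a $\delta>0$ such that 3-SAT cannot be solved in time $O(2^{\delta L})$, where $L$ is the number of variables plus the number of clauses [16]. This remains true if every clause has two or three literals and every literal occurs at most twice, because the reduction of [20] has linear size.

(F2) Under ETH, SUBSET SUM on $\nu$ numbers cannot be solved in time $2^{o(\nu)}$ times a polynomial in the input length. This follows from (F1), since the textbook reduction produces $O(L)$ numbers.

(F3) Under SETH, for every $\epsilon>0$ there is a $\delta>0$ such that SUBSET SUM on $\nu$ numbers with target $Y$ cannot be solved in time $O(Y^{1-\epsilon}2^{\delta\nu})$ [1].

**The dependence on $k$:**

LEMMA 4.1 *A formula of the restricted form in (F1) can be transformed in polynomial time into an instance with $n=O(L)$, $T=L^{O(1)}$ and $k=O(L)$, in which all jobs can be scheduled if and only if the formula is satisfiable.*

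PROOF. Choose positive integers $\alpha_x,\beta_x,\gamma_x$ for every variable $x$, and $\gamma_c$ for every clause $c$. We require that no nontrivial integer combination of them vanishes if the absolute values of its coefficients sum to at most 7. They can be chosen greedily and of size $L^{O(1)}$, since each new number must avoid only $O(L^6)$ values.

We create *items*, each with an *offset*.

- Variable $x$ has two positive items, with offsets $\alpha_x$ and $\gamma_x-\alpha_x$. It has two negative items, with offsets $\beta_x$ and $\gamma_x-\beta_x$.
- Each occurrence of a literal in a clause $c$ is assigned its own item of the corresponding variable and sign. If this item has offset $o$, we add a *partner* item with offset $\gamma_c-o$.

Let $M$ be ten times the sum of the absolute values of all offsets and all numbers $\gamma_y$. An item with offset $o$ has length $M+o$.

For every variable or clause $y$, create a *bin* of length $2M+\gamma_y$. Add a last bin so that the total length of the bins equals that of the items. Its length is positive, because the number of items exceeds twice the number of the other bins.

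Lay out the bins along $[0,T]$, separated by unit jobs whose windows have length 1. Each item is a job with window $[0,T]$. Since $T=O(LM)$ and all items have length at least $0.9M$, the parameters are as stated. All jobs can be scheduled exactly when the bins of the variables and clauses can be filled exactly by disjoint sets of items. The remaining items then fill the last bin.

By the choice of $M$, an exact filling of bin $y$ consists of two items whose offsets sum to $\gamma_y$. This relation has at most 7 terms, so it must hold identically in the chosen numbers. In an offset, no $\gamma_c$ has a negative coefficient. It follows that a variable's bin holds no partner, and hence holds either its two positive items or its two negative items. Likewise, a clause's bin holds exactly one partner, which belongs to an occurrence in that clause, together with the item of that occurrence.

Given a satisfying assignment, put the items of each false literal in the bin of its variable, and fill each clause's bin using a true occurrence. Conversely, given a filling, declare a literal false if its items are in the bin of its variable. Every clause's bin then contains an item of a true literal of that clause. □

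THEOREM 4.1 *Under ETH, $1|r_j|\sum\overline U_j$ cannot be solved in time $2^{o(k)}(nT)^{O(1)}$. For every function $\kappa(n)=\omega(\log n)$, it cannot be solved in time $(nT)^{O(1)}$ on instances of relative window size at most $\kappa(n)$.*

PROOF. The first statement follows from Lemma 4.1 and (F1). For the second, fix $\eta>0$. Pad the instance to $\lceil2^{\eta L}\rceil$ jobs by appending unit jobs with consecutive windows of length 1. For large $L$ the relative window size is at most $\kappa(n)$, and $nT=2^{O(\eta L)}$. A polynomial algorithm would then contradict (F1) for small enough $\eta$. □

**The dependence on $T$:**

LEMMA 4.2 *Let $x_1,\dots,x_\nu$ and $\mu_1,\dots,\mu_\nu$ be positive integers, let $X=\sum_ix_i$, and let $0\le Y\le X$. One can construct in polynomial time an instance with $2\nu+1$ jobs and*
$$k=\max_i\frac{1+2(\mu_1+\dots+\mu_i)}{\mu_i},\qquad T\le k\mu_\nu(X+1),$$
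*in which all jobs can be scheduled if and only if some subset of the $x_i$ sums to $Y$.*

PROOF. Put $M=X+1$ and $S_i=M(\mu_1+\dots+\mu_i)$. We allow negative times and translate at the end. There is one unit job with window $[0,1]$. For each $i$ there is a short job of length $M\mu_i$ and a long job of length $M\mu_i+x_i$. Both have the window
$$[-S_i-Y,\ S_i+X-Y+1],$$
of length $2S_i+M$. This gives the stated $k$ and $T=2S_\nu+M$. The total length of all jobs is also $2S_\nu+M$.

Suppose $\sum_{i\in U}x_i=Y$. Put the long job of pair $i$ to the left of the unit job if $i\in U$, and to the right otherwise. Put the short job on the opposite side. On each side, arrange the jobs outward in order of $i$, without gaps. Pair $i$ extends at most $S_i+Y$ to the left of 0 and at most $S_i+X-Y$ to the right of 1. So this schedule is feasible.

Conversely, a schedule of all jobs has no idle time. The jobs to the left of 0 therefore have total length $S_\nu+Y$. The sum of $x_i$ over the long jobs on the left is then congruent to $Y$ modulo $M$. Both numbers lie in $[0,X]$, so they are equal. □

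THEOREM 4.2 *Consider $1|r_j|\sum\overline U_j$ with times in binary and relative window size at most $k$.*

*(a) For $k\le2$ the problem is in P. For every fixed $k>2$ it is NP-hard.*

*(b) Under ETH, for no fixed $k>2$ is there an approximation scheme that runs in time $2^{o(1/\epsilon)}$ times a polynomial in the input length.*

*(c) Under SETH, for every $0<\epsilon<1$ there is a constant $k$ for which the problem cannot be solved in time $n^{O(1)}T^{1-\epsilon}$.*

PROOF. (a) The case $k<2$ is in [5], and the following argument also covers $k=2$. The closure of every permitted interval of a job contains the midpoint of its window. So every schedule runs its jobs in nondecreasing order of midpoints, and at most two of them have the same midpoint. Scan the distinct midpoints from left to right, keeping the earliest completion time for each number of scheduled jobs. At each midpoint, try all sequences of at most two distinct jobs with that midpoint.

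For hardness, apply Lemma 4.2 with $\mu_i=\rho^i$, where $\rho\ge2$ is a fixed integer. All numbers have polynomial length. The relative window size is at most $2\rho/(\rho-1)$, which tends to 2 as $\rho$ grows.

(b) On these instances, a scheme run with $\epsilon=1/(2\nu+2)$ decides whether all jobs can be scheduled. Apply (F2).

(c) Take $\delta$ from (F3) and an integer $g>1/\delta$. We may assume that every $x_i\le Y$ and that $Y\le X$. Apply Lemma 4.2 with $\mu_i=2^{\lfloor i/g\rfloor}$. Then $k\le4g$ and $T\le4g\,2^{\nu/g}(\nu Y+1)$. An algorithm with running time $n^{O(1)}T^{1-\epsilon}$ would solve SUBSET SUM in time $\nu^{O(1)}2^{\nu/g}Y^{1-\epsilon}=O(2^{\delta\nu}Y^{1-\epsilon})$, contrary to (F3). □

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

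[2] N. Alon. An extremal problem for sets with applications to graph theory. *Journal of Combinatorial Theory, Series A*, 40:82–89, 1985.

[3] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

[4] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48:1069–1090, 2001.

[5] I. Beniaminy, Z. Nutov, and M. Ovadia. Approximating interval scheduling problems with bounded profits. In *Proc. European Symp. on Algorithms*, 2007.

[6] P. Berman and B. DasGupta. Improvements in throughput maximization for real-time scheduling. In *Proc. 32nd ACM Symp. on Theory of Computing*, 2000.

[7] R. van Bevern, M. Mnich, R. Niedermeier, and M. Weller. Interval scheduling and colorful independent sets. *Journal of Scheduling*, 18:449–469, 2015.

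[8] R. van Bevern, R. Niedermeier, and O. Suchý. A parameterized complexity view on non-preemptively scheduling interval-constrained jobs: few machines, small looseness, and small slack. *Journal of Scheduling*, 20, 2017. arXiv:1508.01657.

[9] H.L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243:86–111, 2015.

[10] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\epsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

[11] J. Chuzhoy, R. Ostrovsky, and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Mathematics of Operations Research*, 31:730–738, 2006.

[12] F.V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4), 2016.

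[13] M.R. Garey and D.S. Johnson. *Computers and Intractability*. W.H. Freeman, 1979.

[14] M.M. Halldórsson and R.K. Karlsson. Strip graphs: recognition and scheduling. In *Proc. Workshop on Graph-Theoretic Concepts in Computer Science*, 2006.

[15] S. Im, S. Li, and B. Moseley. Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. *SIAM Journal on Discrete Mathematics*, 34(3), 2020.

[16] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[17] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.

[18] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics*, 25:239–254, 1985.

[19] W. Tong and Y. Xu. Coordinating boundaries: improved approximation algorithms for unweighted non-preemptive throughput maximization. arXiv:2610.34656, 2026.

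[20] C.A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8:85–89, 1984.
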